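# Convergence of Gradient Temporal-difference Learning with Uncoupled Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sutton, Szepesvári and Maei proved that GTD(0) converges off-policy when its two step sizes are square-summable and have a fixed ratio. Later theory also allows the auxiliary weights to run on a faster time scale. We prove convergence with probability one, with rates, under neither restriction. Either set of weights may be the faster, and the order may change infinitely often. Every weight may have its own decreasing, data-dependent step size, the data may be Markovian, and no projection is used. Suppose the step sizes of the main weights lie between $k^{-\sigma'}$ and $k^{-\sigma}$, and those of the auxiliary weights between $k^{-\mu'}$ and $k^{-\mu}$, with exponents in $(0,1)$. Convergence is then guaranteed if $\sigma+\mu>\mu'$ and $2\sigma>\min(\sigma',\mu')$. Two counterexamples show that this region is exact, except possibly for equality in the second condition.

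## 1 Step sizes in off-policy learning

Gradient temporal-difference methods obtain off-policy stability at linear cost by learning two vectors: the value-function weights $\theta$, with step size $\alpha_k$, and auxiliary weights $u$, with step size $\beta_k$. The original convergence theorem (Sutton, Szepesvári & Maei 2008, Theorem 4.1) assumes $\beta_k=\eta\alpha_k$. Two-time-scale theory assumes $\alpha_k/\beta_k\to0$. In both cases the coupling is what reduces the algorithm to stable ordinary differential equations.

In practice, each weight is often given its own step size by a rule such as AdaGrad (e.g., Ghiassian et al. 2020). Nothing then enforces a coupling, and there need be no limiting differential equation. Even the choice $\alpha_k=k^{-0.6}$, $\beta_k=k^{-0.9}$ falls outside both arguments. Here $\theta$ is the fast variable, and with $u$ frozen it has no stable equilibrium.

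The coupling cannot simply be deleted from the theorem. We show that GTD(0) can be unbounded with probability one when $\alpha_k$ and $\beta_k$ are both non-increasing, non-summable and square-summable. This paper determines what can replace it. For bounded data, our main theorem contains the original theorem as a special case, and it covers both orderings of the time scales.

## 2 I.i.d. and Markov formulations

The data are triples $(\phi_k,r_k,\phi_k')$, consisting of the features in $\mathbb R^n$ of a state, a reward, and the features of the next state under the target policy. With discount rate $\gamma$, let

$$A_k=\phi_k(\phi_k-\gamma\phi_k')^\top,\qquad b_k=r_k\phi_k,\qquad C_k=I,\qquad Z_k=(A_k,b_k,C_k).$$

Let $(\mathcal F_k)$ be a filtration such that $Z_k$ is $\mathcal F_{k+1}$-measurable. We use only the following properties of $Z_k$.

**Assumption A1** The $Z_k$ are uniformly bounded. There is a fixed $Z=(A,b,C)$, with $A$ non-singular and $C$ symmetric positive definite, and a summable deterministic sequence $\psi_j$, such that $\|\mathbb E[Z_{k+j}\mid\mathcal F_k]-Z\|\le\psi_j$ for all $k\ge1$, $j\ge0$.

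The *TD solution* is $\theta^*=A^{-1}b$. In a finite Markov decision process with bounded rewards, boundedness is automatic. The mixing condition holds with $\psi_j=0$ for i.i.d. samples. It holds with geometrically decaying $\psi_j$ for samples from an irreducible, aperiodic finite chain with any initial distribution, such as the sub-sampled off-policy chain of Sutton et al. (2008). Their action-value and sample-weighted variants have the same form. So does GTD2 (Sutton et al. 2009), for which $C_k=\phi_k\phi_k^\top$.

## 3 GTD(0) with uncoupled step sizes

From arbitrary $u_1,\theta_1$, we iterate

$$u_{k+1}=u_k+\alpha_kB_{k+1}(b_k-A_k\theta_k-C_ku_k),\qquad \theta_{k+1}=\theta_k+\alpha_kD_{k+1}A_k^\top u_k. \tag{1}$$

The original algorithm has $B_k=\eta I$ and $D_k=I$. At the other extreme, $\alpha_k=1$ and the step sizes are carried entirely by $B_k$ and $D_k$. If these matrices are diagonal, an update costs $O(n)$.

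**Assumption A2** The numbers $\alpha_k>0$ are deterministic, and are non-increasing unless all $\psi_j=0$. The matrices $B_k,D_k$ are symmetric and $\mathcal F_k$-measurable, and

$$B_{k+1}\preceq B_k,\quad D_{k+1}\preceq D_k,\qquad \underline B_kI\preceq B_k\preceq\overline B_kI,\quad \underline D_kI\preceq D_k\preceq\overline D_kI,$$

for four positive deterministic sequences, the *envelopes*. With $m_k=\min(\underline B_k,\underline D_k)$, we have $\sum_k\alpha_km_k=\infty$. Each envelope $e_k$ is *slowly changing*, meaning that $\log(e_{k+1}/e_k)=o(\alpha_km_k)$.

Only the envelopes must change slowly. The matrices may drop abruptly, need not commute, and may depend on the current sample. For example, AdaGrad step sizes clipped to decreasing envelopes of this kind satisfy A2.

## 4 Convergence

Convergence is governed by the sequence

$$\varepsilon_k=\alpha_k\left(\overline B_k+\frac{\overline D_k\overline B_k}{\underline B_k}+\frac{\overline D_k^2}{\max(\underline B_k,\underline D_k)}\right)\Lambda_k^2,\qquad \Lambda_k=1+\log\frac{\overline B_k\overline D_k}{\underline B_k\underline D_k}. \tag{2}$$

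**Theorem 4.1** (Convergence with uncoupled step sizes). *Assume A1 and A2, and that $\sum_k\varepsilon_k^{q+1}<\infty$ for some $q\ge1$. Then $\theta_k\to\theta^*$ and $u_k\to0$ with probability one. Moreover, if $\nu_k\in(0,1]$ is deterministic and slowly changing, and $\sum_k\varepsilon_k^{q+1}/\nu_k^q<\infty$, then with probability one*

$$|\theta_k-\theta^*|^2+|u_k|^2=o(\nu_k).$$

For $B_k=\eta I$ and $D_k=I$, $\varepsilon_k$ is a constant multiple of $\alpha_k$. The case $q=1$ is then the step-size condition of the original theorem.

*Proof.* It suffices to prove the second claim, since $\nu_k=1$ gives the first. We use two measures of error. In one, $V_k$, noise accumulates slowly, but a drop in the step sizes can increase it greatly. The other, $\|\cdot\|_k$, is never increased by a drop. The main estimate, (9), converts a bound on the first into a bound on the second.

Translate $\theta$ so that $\theta^*=0$ and $b=0$, and write $x=(u,\theta)$. Superscripts $u$ and $\theta$ denote the two blocks of a vector. Positive constants $K,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $n$, $q$ and the quantities in A1.

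**Step 1: Windows.** Fix a large $T$, chosen in Step 5. Divide time into consecutive windows $[s,t)$, each ending as soon as $\sum_{s\le k<t}\alpha_km_k\ge T$. Since $\alpha_km_k\le\varepsilon_k\to0$, the envelopes and $\nu_k$ vary by a factor $1+o(1)$ on $[s,t]$. We consider only sufficiently late windows.

Within a window, let $\underline B,\underline D$ be the minima of the lower envelopes on $[s,t]$, and $\overline B,\overline D$ the maxima of the upper ones. Put

$$a_k=\alpha_k\underline B,\quad \ell=\frac{\underline D}{\underline B},\quad \Gamma=\max\Big(1,\frac{\overline D}{\underline B}\Big),\quad \kappa=\max\Big(\frac{\overline B}{\underline B},\frac{\Gamma}{\max(1,\ell)}\Big),\quad U=\max(\Gamma,\kappa).$$

Also put $\ell_0=\min(1,\ell)$ and $\tau(i,j)=\sum_{i\le k<j}a_k$. Divide $B_k$ and $D_k$ by $\underline B$, keeping their names, and let $P_k=\operatorname{diag}(B_k,D_k)$. Then

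$$I\preceq B_k\preceq\kappa I,\quad \ell I\preceq D_k\preceq\Gamma I,\quad \Lambda_s^2\,\Gamma\kappa a_k\lesssim\varepsilon_k,\quad \log\frac{\det P_s}{\det P_t}\lesssim\Lambda_s,\quad \ell_0\tau(s,t)\ge\frac T2. \tag{3}$$

In particular, $Ua_k\le\Gamma\kappa a_k$ is as small as we wish.

**Step 2: Lyapunov functions.** The noiseless step is

$$x^+=x+a_kP_kGx,\qquad G=\begin{pmatrix}-C&-A\\A^\top&0\end{pmatrix}.$$

With $y=Cu+A\theta$, define the quadratic forms

$$V_k=x^\top P_k^{-1}x,\qquad H_k=H_k^u+H_k^\theta=y^\top B_ky+u^\top AD_kA^\top u,\qquad Q=\tfrac12u^\top Cu+u^\top A\theta.$$

We have $H_k^u\ge|y|^2$, $\ell|u|^2\lesssim H^\theta_k\lesssim\Gamma|u|^2$, $|\theta|^2\le\Gamma V_k$ and $|x|^2\le UV_k$. Also $2Q=y^\top C^{-1}y-(A\theta)^\top C^{-1}A\theta$. Hence, for a small constant $c_1>0$,

$$E_k:=H_k-c_1Q\asymp H_k+|x|^2\asymp H_k+|u|^2.$$

Let $\Delta=x^+-x$. Expanding the three forms gives

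$$\begin{aligned}
V_k(x^+)&=V_k(x)-2a_ku^\top Cu+a_k^2H_k(x),\\
Q(x^+)&=Q(x)+a_k\big(H_k^\theta(x)-H_k^u(x)\big)+Q(\Delta),\\
H_k(x^+)&=H_k(x)-2a_k(B_ky)^\top C(B_ky)+H_k(\Delta).
\end{aligned}$$

Here $|Q(\Delta)|\lesssim|\Delta|^2\le a_k^2UH_k(x)$ and $H_k(\Delta)\lesssim a_k^2U|B_ky|^2+a_k^2\Gamma\kappa H^\theta_k(x)$. Moreover $|B_ky|^2\ge H_k^u(x)$. Taking $c_1$ small and then using the smallness of $\Gamma\kappa a_k$, we obtain

$$E_k(x^+)\le E_k(x)-ca_kH_k(x)\le(1-c'\ell_0a_k)E_k(x), \tag{4}$$

$$Q(x^+)\le Q(x)-\tfrac12a_kH_k(x)+K\Gamma a_k|u|^2. \tag{5}$$

By A2, $E_{k+1}\le E_k$ as forms.

Call $[i,j]$ *calm* if $\det P_j\ge\frac12\det P_i$. On such an interval let $w_k=\det P_k/\det P_i\in[\frac12,1]$. The eigenvalues of $P_k^{1/2}P_{k+1}^{-1}P_k^{1/2}$ are at least one, so none exceeds their product. Therefore $w_{k+1}V_{k+1}\le w_kV_k$. For $\lambda\in\{\Gamma,U\}$ and a small constant $c_2>0$, define

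$$W_k^\lambda=w_kV_k+c_2Q/\lambda.$$

These forms are non-increasing in $k$. Since $Q\ge-K|\theta|^2\ge-K\Gamma V_k$, we have $V_k\lesssim W^\lambda_k\lesssim V_k+|x|^2/\lambda$, and in particular $W_k^U\asymp V_k$. The expansion of $V_k$, together with (5) and the smallness of $\lambda a_k$, gives

$$W_k^\lambda(x^+)\le W_k^\lambda(x)-ca_k\big(|u|^2+E_k(x)/\lambda\big). \tag{6}$$

Finally, define norms, non-increasing in $k$, by

$$\|x\|_k=\inf_{x=x'+x''}\big(E_k(x')^{1/2}+\Gamma^{1/2}|x''|\big).$$

They satisfy

$$|x|\lesssim\|x\|_k,\qquad \Gamma|u|^2\lesssim\kappa\|x\|_k^2,\qquad \|x\|_k^2\lesssim\Gamma|u|^2+\kappa|\theta|^2. \tag{7}$$

The second bound uses $E_k\gtrsim\max(1,\ell)|u|^2\ge(\Gamma/\kappa)|u|^2$. For the third, take $x''=x$ if $\Gamma\le\kappa$, and $x'=x$ otherwise.

**Step 3: Noiseless trajectories.** Let $z_{k+1}=z_k^+$ for $i\le k<j$, and let $\tau=\tau(i,j)$. We claim that, for a constant $K_0\ge1$,

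$$\|z_j\|_j\le K_0e^{-c\ell_0\tau}\|z_i\|_i, \tag{8}$$

$$\|z_j\|_j^2\lesssim\frac{\Gamma\,V_i(z_i)}{\tau+1/\kappa}\qquad\text{if $[i,j]$ is calm.} \tag{9}$$

By linearity and (4), claim (8) reduces to $\|z_j\|_j\lesssim e^{-c\ell_0\tau}\Gamma^{1/2}|z_i|$. For a large constant $K_1$, the form $\widetilde Q=Q+K_1|\theta|^2$ is comparable to $|x|^2$. By (5) and $|\Delta^\theta|\lesssim\Gamma a_k|u|$,

$$\widetilde Q(z_{k+1})\le(1+K\Gamma a_k)\widetilde Q(z_k)-\tfrac12a_kH_k(z_k).$$

Thus, as long as $\tau(i,k)\le2/\Gamma$, we have $|z_k|\lesssim|z_i|$ and $\sum_{i\le l<k}a_lH_l(z_l)\lesssim|z_i|^2$. This proves the claim when $\tau\le2/\Gamma$. Otherwise it gives an index $l$ with $\tau(i,l)\le1/\Gamma$ and $E_l(z_l)\lesssim\Gamma|z_i|^2$, and we apply (4) from $l$ onward.

For $\tau\le1/\kappa$, claim (9) follows from (8), because (7) gives $\|z_i\|_i^2\lesssim\Gamma\kappa V_i(z_i)$. For larger $\tau$, write $V=V_i(z_i)$. By (6) with $\lambda=U$, we have $V_k(z_k)\lesssim V$ and $\sum_{i\le k<j}a_k|z_k^u|^2\lesssim V$. Hence some $l$ with $\tau(i,l)\le\tau/2$ satisfies

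$$|z_l|^2\lesssim V/\tau+\Gamma V.$$

If $\Gamma\tau\le1$, then $\|z_l\|_l^2\le\Gamma|z_l|^2\lesssim\Gamma V/\tau$, and (8) gives (9). If $\Gamma\tau>1$, then $W_l^\Gamma(z_l)\lesssim V$, so (6) with $\lambda=\Gamma$ gives $\sum_{l\le k<j}a_kE_k(z_k)\lesssim\Gamma V$. Since $E_k(z_k)$ is non-increasing, $E_j(z_j)\lesssim\Gamma V/\tau$, which again gives (9).

**Step 4: Response to noise.** Let $z_s=0$ and $z_{k+1}=z_k^++P_k(\zeta_k+e_k)$. Suppose that $\zeta_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\zeta_k\mid\mathcal F_k]=0$, and

$$\kappa|\zeta_k^u|^2+\Gamma|\zeta_k^\theta|^2\lesssim\kappa a_k^2,\qquad |e_k^u|^2+\Gamma|e_k^\theta|^2\lesssim\kappa a_k^3. \tag{10}$$

We claim that

$$\mathbb E\max_{s\le k\le t}\|z_k\|_k^{2q}\lesssim\sum_{s\le k<t}\varepsilon_k^{q+1}. \tag{11}$$

*Reduction to a calm interval.* Start a new epoch whenever $\det P_k$ falls below half its value at the start of the current epoch. The epochs are delimited by stopping times, and by (3) there are $O(\Lambda_s)$ of them. By linearity and Minkowski's inequality, it suffices to retain the inputs of one epoch $[S,S')$ and prove (11) with $\Gamma\kappa a_k$ in place of $\varepsilon_k$.

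By (8), only times $k\le S'$ matter. Replacing $P_k$ by the adapted sequence $P_{\min(k,S'-1)}$ leaves $z_k$ unchanged at these times and cannot decrease its norm. We may therefore assume that the inputs vanish before $S$ and that $[S,t]$ is calm. Set $w_k=1$ for $k\le S$, so that $W^\lambda_k$ is $\mathcal F_k$-measurable.

*One block of inputs.* For a deterministic interval $J$ of indices, let $z^J$ be the response to the inputs in $J$. Put $Y_J=\max_{k\in J}V_{k+1}(z^J_{k+1})$ and $\Sigma_J=\kappa\sum_{k\in J}a_k^2$. We show that

$$\mathbb E\,Y_J^q\lesssim\Sigma_J^q. \tag{12}$$

By linearity we may treat $\zeta$, $(e^u,0)$ and $(0,e^\theta)$ separately. We omit the superscript $J$.

For $\zeta$, (6) and (10) give

$$W^U_{k+1}(z_{k+1})\le W_k^U(z_k)+M_k+K\kappa a_k^2.$$

The cross term $M_k$ is a martingale difference, and $M_k^2\lesssim\kappa a_k^2W_k^U(z_k)$ by Cauchy–Schwarz. The Burkholder–Davis–Gundy inequality gives $\|Y_J\|_{L^q}\lesssim\Sigma_J+(\Sigma_J\|Y_J\|_{L^q})^{1/2}$. Since $Y_J$ is bounded, (12) follows.

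For $e=(e_k^u,0)$ take $\lambda=U$, and for $e=(0,e_k^\theta)$ take $\lambda=\Gamma$. In each case the relevant block of $P_k$ is at most $\lambda I$, so $W_k^\lambda(P_ke)\lesssim\lambda|e|^2\lesssim\kappa a_k^2$. The cross term in $W_k^\lambda(z_k^++P_ke)$ is

$$2w_ke^\top z_k^++(c_2/\lambda)\nabla Q(z_k^+)^\top P_ke.$$

Let $X=|z_k^u|^2+E_k(z_k)/\lambda$. We have $|(z_k^+)^u|^2\lesssim X$ in the first case and $|(z_k^+)^\theta|^2\lesssim\Gamma X$ in the second. In both cases,

$$|\nabla Q(z_k^+)^\top P_ke|\le(\lambda H_k(z_k^+))^{1/2}|e|\lesssim\lambda X^{1/2}|e|.$$

The cross term is thus at most $K(X\kappa a_k^3)^{1/2}\le ca_kX+K'\kappa a_k^2$, with $c$ as in (6). So $W_k^\lambda(z_k)$ increases by $O(\kappa a_k^2)$ at most in each step, and $Y_J\lesssim\Sigma_J$ on every sample path. This proves (12).

*Combining blocks.* Place index $k$ at position $\tau(s,k)$. For $l\ge0$, a *cell of level $l$* consists of the indices whose positions lie in $[r2^l/\kappa,(r+1)2^l/\kappa)$, for an integer $r\ge0$. Given $j$, put

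$$p_l=2^l\kappa^{-1}\big(\lfloor2^{-l}\kappa\,\tau(s,j)\rfloor-1\big)_+.$$

The $p_l$ are non-increasing and eventually zero. The range $[p_{l+1},p_l)$ consists of at most two cells of level $l$. Since $a_k\le1/(2\kappa)$, a time of at least $2^l/(2\kappa)$, measured by $\tau$, separates the end of each from $j$. The remaining range $[p_0,\tau(s,j))$ meets at most two cells of level zero, the last cut off at $j$. Applying (9) to each piece gives

$$\max_j\|z_j\|_j\lesssim\sum_{l\ge0}\ \max_{J\text{ of level }l}\big(\Gamma\kappa2^{-l}Y_J\big)^{1/2}.$$

For a cell of level $l$, Hölder's inequality gives $(\sum_Ja_k^2)^q\lesssim(2^l/\kappa)^{q-1}\sum_Ja_k^{q+1}$. Hence, by (12),

$$\sum_{J\text{ of level }l}\mathbb E\big(\Gamma\kappa2^{-l}Y_J\big)^q\lesssim2^{-l}\sum_{s\le k<t}(\Gamma\kappa a_k)^{q+1}.$$

Summing over $l$ by Minkowski's inequality proves (11).

**Step 5: The algorithm.** Iteration (1) is $x_{k+1}=x_k+a_kP_{k+1}(Gx_k+F_k(x_k))$, where

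$$F_k(x)=\big(b_k-(A_k-A)\theta-(C_k-C)u,\ (A_k-A)^\top u\big).$$

Using $a_k=\alpha_k\underline B$ also beyond the window, define the random affine maps

$$\Psi_k=\sum_{j\ge0}a_{k+j}\mathbb E[F_{k+j}\mid\mathcal F_k],\qquad \Xi_k=a_kF_k+\Psi_{k+1}-\Psi_k.$$

Then $\mathbb E[\Xi_k\mid\mathcal F_k]=0$. Substitution shows that $\hat x_k=x_k+P_k\Psi_k(x_k)$ satisfies

$$\hat x_{k+1}=\hat x_k^++P_k\big(\Xi_k(x_k)+\tilde e_k\big)+(P_{k+1}-P_k)f_k, \tag{13}$$

where

$$\tilde e_k=\Psi_{k+1}(x_{k+1})-\Psi_{k+1}(x_k)-a_kG(\hat x_k-x_k),\qquad f_k=a_k(Gx_k+F_k(x_k))+\Psi_{k+1}(x_{k+1}).$$

Let $R=1+\|x_s\|_s$. Let $\vartheta$ be the first $k\in[s,t]$ with $\|x_k\|_k>(K_0+1)R$, or $t$ if there is none.

By A1 and A2, each of the maps $a_kG,a_kF_k,\Psi_k,\Psi_{k+1},\Xi_k$ has coefficients $O(a_k)$. The second block of each is a linear function of $u$ alone. By (7), at a point with $\|x\|_k\lesssim R$ the two blocks of its value are $O(a_kR)$ and $O(a_kR\sqrt{\kappa/\Gamma})$.

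For $k<\vartheta$, the differences $x_{k+1}-x_k$ and $\hat x_k-x_k$ therefore have blocks $O(\kappa a_kR)$ and $O(\sqrt{\kappa\Gamma}\,a_kR)$. By (7), their $\|\cdot\|_k$-norms are $O(\varepsilon_kR)$. In particular $\|x_{k+1}\|_k\lesssim R$, so the same bounds hold for $\hat x_{k+1}-x_{k+1}$. It also follows that

$$|\tilde e_k^u|\lesssim a_k^2(\kappa+\sqrt{\kappa\Gamma})R,\qquad|\tilde e_k^\theta|\lesssim a_k^2\kappa R.$$

Since $\Gamma\kappa a_k\le1$, the inputs $\zeta_k=\mathbf 1_{k<\vartheta}\,\Xi_k(x_k)/R$ and $e_k=\mathbf 1_{k<\vartheta}\,\tilde e_k/R$ satisfy (10).

For the last term of (13), monotonicity gives $\sum\|B_{k+1}-B_k\|\le\operatorname{tr}B_s\le n\kappa$ over the window, and likewise $\sum\|D_{k+1}-D_k\|\le n\Gamma$. By (7),

$$\sum_{s\le k<\vartheta}\|(P_{k+1}-P_k)f_k\|_{k+1}\lesssim R\max_{s\le k<t}\varepsilon_k.$$

Applying (8) and (11) to (13), we obtain a random variable $\chi\ge0$ with

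$$\|x_k\|_k\le K_0e^{-c\ell_0\tau(s,k)}\|x_s\|_s+R\chi\quad(s\le k\le\vartheta),\qquad \mathbb E\chi^{2q}\lesssim\sum_{s\le k<t}\varepsilon_k^{q+1}. \tag{14}$$

If $\chi\le1$, then (14) forces $\vartheta=t$.

Now index the windows by $j$, with starting times $s_j$, and let $h_j=\|x_{s_j}\|_{s_j}$ in the normalization of window $j$. By hypothesis, $\sum_j\mathbb E(\chi_j^2/\nu_{s_j})^q<\infty$. Thus $\chi_j^2=o(\nu_{s_j})$ with probability one. At a common endpoint, the norms of consecutive windows are comparable with a constant independent of $T$. So, for all large $j$,

$$h_{j+1}\le K\big(e^{-cT/2}h_j+(1+h_j)\chi_j\big).$$

Choose $T$ so that $Ke^{-cT/2}\le1/4$. Then eventually $h_{j+1}\le h_j/2+K\chi_j$. Since $\nu_{s_{j+1}}/\nu_{s_j}\to1$, this gives $h_j^2=o(\nu_{s_j})$. Inequalities (7) and (14) extend the bound to all times. $\square$

For $0<\sigma\le\sigma'<1$ and $0<\mu\le\mu'<1$, call a schedule *admissible* if $\alpha_k=1$ and it satisfies A2 with $\underline D_k,\overline D_k,\underline B_k,\overline B_k$ equal to constant multiples of $k^{-\sigma'},k^{-\sigma},k^{-\mu'},k^{-\mu}$, respectively. Such envelopes are always slowly changing.

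**Corollary 4.2** (Polynomial envelopes). *Assume A1, and that*

$$\sigma+\mu>\mu'\qquad\text{and}\qquad2\sigma>\min(\sigma',\mu'). \tag{15}$$

*Let $g=\min\{\mu,\ \sigma+\mu-\mu',\ 2\sigma-\min(\sigma',\mu')\}$. Then for every admissible schedule and every $g'\in[0,g)$, $|\theta_k-\theta^*|^2=o(k^{-g'})$ with probability one.*

*Proof.* Here $\varepsilon_k=O(k^{-g}\log^2k)$. Apply Theorem 4.1 with $\nu_k=k^{-g'}$ and $q$ large. $\square$

Condition (15) is automatic in two cases of interest. The first is $\sigma=\sigma'$ and $\mu=\mu'$, so GTD(0) converges with step sizes $k^{-\sigma}$ and $k^{-\mu}$ for all $\sigma,\mu\in(0,1)$, in either order. The second is $\sigma,\mu\ge1/2$. Thus each of the $2n$ weights may use any non-increasing adapted step size between, say, $k^{-0.99}$ and $k^{-1/2}$.

## 5 Necessity of the two conditions

Each inequality in (15) excludes a different kind of instability. The first concerns a drop in the step size of $u$, which freezes noise that $\theta$ then integrates. The second concerns drops in the step sizes of successive components of $\theta$, which pass a growing error from one component to the next through the sampling noise.

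**Theorem 5.1** (Sharpness). *In each case below there is a finite i.i.d. problem satisfying A1, and a deterministic, diagonal, admissible schedule, for which GTD(0) has the stated behavior with probability one from any initial condition.*

*(a) If $\sigma\le\mu'$, then $\limsup_kk^{\sigma+\mu-\mu'}|\theta_k-\theta^*|^2>0$, with $n=1$. In particular, $\theta_k\not\to\theta^*$ if $\sigma+\mu\le\mu'$.*

*(b) If $2\sigma<\min(\sigma',\mu')$, then $\theta_k$ is unbounded.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis, $\mathbf e_{n+1}=0$, and $\gamma=1/2$. Each sample has $\phi=\mathbf e_i$ with $i$ uniform, $\phi'=\pm\mathbf e_{i+1}$ and $r=\pm1$, with independent fair signs. Then $A=I/n$ and $\theta^*=0$.

The schedules follow powers of $\langle k\rangle$, the largest power of two not exceeding $k$, except for drops inside intervals $[N,2N)$. A step size that has dropped is held constant until the power law it was following reaches it. We let $N$ range over powers of two so sparse that this has happened before time $N/2$ for the next $N$.

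It suffices to study the iteration started from zero at time $N$. Indeed, the true iterate is this one plus a term that does not depend on the rewards from time $N$ onward. Negating those rewards negates the iterate started from zero. So if the latter has $|\theta|\ge h$ at a given time with probability $p$, the true iterate does so with conditional probability at least $p/2$, given $\mathcal F_N$. If $p$ is bounded below uniformly in $N$, Lévy's conditional Borel–Cantelli lemma shows that these events occur infinitely often.

Consider one pair $(u_i,\theta_i)$ of components, with constant step sizes $\beta$ for $u_i$ and $\alpha$ for $\theta_i$. In the coordinates $(u_i/\sqrt\beta,\theta_i/\sqrt\alpha)$, its noiseless step is

$$I+\omega\begin{pmatrix}-\iota&-1/n\\1/n&0\end{pmatrix},\qquad \omega=\sqrt{\alpha\beta},\quad\iota=\sqrt{\beta/\alpha}.$$

Suppose $\beta\le\alpha$. As $\omega\to0$, the first $\lceil1/\omega\rceil$ steps approximate the corresponding differential equation on $[0,1]$, uniformly in $\iota\in[0,1]$. Neither coordinate of a nonzero solution vanishes identically. By compactness, the time average of each squared coordinate is at least a constant times the initial squared norm. Later noise is orthogonal to this noiseless evolution. Writing $v_i=\mathbb E[u_i^2/\beta+\theta_i^2/\alpha]$, we conclude:

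(∗) Over any $\lceil1/\omega\rceil$ steps, the averages of $\mathbb Eu_i^2/\beta$ and $\mathbb E\theta_i^2/\alpha$ are both at least a constant times the initial value of $v_i$.

The expansion of $V_k$ in Step 2, together with the variance contributed by the two random signs, gives the one-step bound

$$v_i^{\rm new}\ge(1-2\beta)v_i+c\beta+c\alpha\,\mathbb Eu_{i-1}^2,\qquad u_0:=0. \tag{16}$$

*(a)* Let $n=1$, and let the step sizes of $\theta$ and $u$ follow $\langle k\rangle^{-\sigma}$ and $\langle k\rangle^{-\mu}$. At time $N$ they are $\alpha=N^{-\sigma}$ and $\beta=N^{-\mu}$.

Within $2\lceil1/\beta\rceil$ steps there is a deterministic time at which $\mathbb Eu^2\gtrsim\beta$. If $\beta\le\alpha$, this follows from (16) and (∗). Otherwise the matrix above is within $2\beta$ of the identity, so each of the last $\lfloor c/\beta\rfloor$ rewards has a coefficient of at least $\beta/2$ in $u$, with the same conclusion.

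At that time, drop the step size of $u$ to $\beta'=N^{-\mu'}\le\alpha$. Now $v_1\gtrsim\beta/\beta'$. By (∗), at some time within the next $\lceil N^{(\sigma+\mu')/2}\rceil=o(N)$ steps,

$$\mathbb E\theta^2\gtrsim\alpha\beta/\beta'=N^{\mu'-\sigma-\mu}.$$

Here $\theta$ is a fixed linear combination of independent signs, so $\mathbb E\theta^4\le3(\mathbb E\theta^2)^2$. The Paley–Zygmund inequality gives the required probability bound.

*(b)* Let all components of $u$ use the step size $\langle k\rangle^{-\mu'}$, and let those of $\theta$ follow $\langle k\rangle^{-\sigma}$. Put

$$\beta=N^{-\mu'},\qquad\alpha_+=N^{-\sigma},\qquad\alpha_-=N^{-\min(\sigma',\mu')}\ge\beta,\qquad L=\alpha_+^2/\alpha_-.$$

The number $L$ is a positive power of $N$, so we can fix $n$ with $\alpha_+L^{n-1}\to\infty$.

Run $n$ phases. Phase $i$ begins with $\lceil1/\beta\rceil$ steps. It continues, for at most as many more, to a deterministic time given by (∗) at which $\mathbb E\theta_i^2/\alpha_+$ is at least a constant times the value $v_i$ had after those first steps. If $i<n$, the step size of $\theta_i$ then drops to $\alpha_-$. The total duration is $o(N)$. We claim that at the end of phase $i$,

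$$\mathbb E\theta_i^2\asymp\alpha_+L^{i-1}. \tag{17}$$

For $i=1$, the lower bound follows from (16). Suppose it holds for $i$. After the drop, $v_i\gtrsim\alpha_+L^{i-1}/\alpha_-=L^i/\alpha_+$, and by (16) this persists for $\lceil1/\beta\rceil$ steps. Applying (∗) to consecutive stretches shows that the sum of $\mathbb Eu_i^2$ over these steps is $\gtrsim L^i/\alpha_+$. Then (16) gives $v_{i+1}\gtrsim L^i$, and hence the lower bound for $i+1$.

For the upper bound, let $v=\sum_iv_i$. Before multiplication by the step sizes, the noise is $O(1+|\theta|)$ in the $u$-update and $O(|u|)$ in the $\theta$-update. Therefore, between drops,

$$v_j^{\rm new}\le(1+K\beta)v_j+K\beta(1+\alpha_+v)\qquad(1\le j\le n).$$

Each phase lasts $O(1/\beta)$ steps, and the $i$th drop multiplies $v_i$ by at most $L/\alpha_+$. By induction, throughout phase $i$ we have $v\lesssim L^{i-1}/\alpha_+$, and $v_j\lesssim L^{i-1}$ for $j\ge i$. This proves (17). The upper bound remains true, with other constants, if every $Z_k-Z$ is multiplied by a fixed number.

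To pass from moments to probabilities we use hypercontractivity (O'Donnell 2014, Chapter 10). For a finite probability space there is a $\varrho\in(0,1)$ such that $\|T_\varrho f\|_{L^4}\le\|f\|_{L^2}$ for every function $f$ of any finite number of independent samples. Here $T_\varrho$ independently keeps each sample with probability $\varrho$, redraws it otherwise, and takes the expectation.

The final value of $\theta_n$ is affine in each $Z_k$ separately. It therefore equals $T_\varrho f$, where $f$ is the same quantity computed with $Z+(Z_k-Z)/\varrho$ in place of $Z_k$. Hence $\|\theta_n\|_{L^4}^2\lesssim\alpha_+L^{n-1}\lesssim\mathbb E\theta_n^2$. By Paley–Zygmund, $\theta_n^2\gtrsim\alpha_+L^{n-1}$ with probability bounded below, and this level tends to infinity. $\square$

Part (a) also shows that the rate exponent in Corollary 4.2 is optimal whenever $g=\sigma+\mu-\mu'$. This includes the case of a common envelope for all the weights.

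The proof of (a) remains valid for $\mu'\ge1$, provided $\sigma+\mu'<2$. Take $\sigma=\mu=0.6$ and $\mu'=1.3$. Both scalar step-size sequences are then non-increasing and square-summable. Neither is summable, since both equal $\langle k\rangle^{-0.6}$ on each $[N/2,N)$. Yet $\theta_k$ is unbounded with probability one. This is the example announced in Section 1.

## 6 Related work

The closest results are convergence theorems for gradient TD methods with deterministic scalar step sizes. Sutton et al. (2009) treated GTD2 with a fixed ratio and TDC with separated time scales. Yu (2017) treated both regimes with Markov data and eligibility traces, mainly for constrained algorithms. Convergence without projection was proved for GTD($\lambda$) on one time scale by Liu, Chen and Zhang (2025), and for TDC($\lambda$) on two by Mahadevan, Chen, Liu and Zhang (2026). Tight two-time-scale rates are given by Dalal, Szörényi and Thoppe (2020) and by Haque, Khodadadian and Maguluri (2024). On a single time scale, square-summability is already known to be unnecessary (e.g., Lauand & Meyn 2024). These results do not allow $\theta$ to be on the faster time scale, or the ratio of step sizes to oscillate without bound. Some of them allow unbounded traces, or a slow step size of order $1/k$ on two time scales, which ours does not.

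Matrix step sizes are better understood for stochastic gradient descent. Leluc and Portier (2020) need only that the lower envelope be non-summable and the upper one square-summable, because the objective is a Lyapunov function for every preconditioner. Section 5 shows that those conditions do not suffice for GTD(0). Adaptive step sizes have been analyzed for projected on-policy TD (Sun, Shen, Chen & Li 2020), and Jacobsen and Chan (2021) derived different, parameter-free gradient TD algorithms. The weakly damped oscillation that arises when $\theta$ is fast also appears in the stochastic heavy-ball method (Gadat, Panloup & Saadane 2018).

Several ingredients of our proof are borrowed. The form $Q$ is, up to sign, the saddle function of Liu et al. (2015). The form $H_k$ is a Krasovskii function of the kind used for primal-dual flows by Feijer and Paganini (2010), and adding a small cross term to an energy is the basic device of hypocoercivity (Villani 2009). The correction $\Psi_k$ is the Poisson-equation method (Benveniste, Métivier & Priouret 1990). Epochs defined by a determinant appear in Abbasi-Yadkori, Pál and Szepesvári (2011). Monotone step-size matrices, and the telescoping they allow, are familiar from AdaGrad (Duchi, Hazan & Singer 2011). To our knowledge, estimate (9), its multiscale use in Step 4, the criterion (2), and the counterexamples are new.

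## 7 Conclusion

GTD(0) needs neither a fixed ratio of step sizes nor a particular ordering of time scales. It converges under decreasing, data-dependent matrix step sizes whenever some power of the sequence (2) is summable. For polynomial envelopes, (15) is the exact region in which convergence is guaranteed in every dimension, apart from the boundary case $2\sigma=\min(\sigma',\mu')$ with $\sigma+\mu>\mu'$, which we leave open. Our second counterexample needs more features as this boundary is approached, so the region for a fixed dimension may be larger. We have assumed bounded data and non-singular $A$ throughout.
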